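# A SHARP JUNG THEOREM FOR SHANNON AND HOLEVO CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a family of distributions is the radius of its smallest enclosing Kullback-Leibler ball. For two distributions it is the min-max divergence from which Chen, Chen and Rao obtained a metric. We find the exact constant with which these two-point values bound the capacity of $n$ points. More generally, let $C_k$ be the largest capacity of $k$ members of a family of nonnegative integrable functions, or of positive semidefinite matrices of any finite size. We prove that $C_k/\log k$ is nonincreasing for $k\ge2$. Thus a classical or finite-dimensional classical-quantum channel with $n$ inputs always has $k$ inputs which retain the fraction $\log k/\log n$ of its capacity. For $2\le k<n$ and positive capacity, the bound is attained only by erasure channels.

**Key words.** Bregman divergence, capacity, Jung's theorem, quantum relative entropy, Popoviciu's inequality

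**AMS subject classifications.** 94A15, 26D10, 52A40, 81P45

## 1. Introduction

A Bregman divergence assigns a radius to every finite set, namely the least value, over all centers, of the largest divergence from a point of the set to the center. For the Kullback-Leibler divergence this radius is the Shannon capacity of the channel whose output distributions are the given points [9]. For the quantum relative entropy it is the Holevo capacity [15].

Chen, Chen and Rao [5] used the radius of two points to symmetrize a divergence, and proved that the two-point capacity raised to the power $1/e$ is a metric. They were motivated by metric trees, which organize data through distances between pairs. They also considered the radius of many points, but did not compare it with their metric. This leaves a basic question: if all pairs in a set are close, how large can the capacity of the set be?

In Euclidean space the answer is Jung's theorem [12]. In its extended form [10, 3], it says that if $R_k$ is the largest circumradius of $k$ points of a set, then $R_k^2/(1-1/k)$ is nonincreasing. Regular simplices give equality. Inequalities of this kind govern the size of core-sets [2] and the relation between Čech and Vietoris-Rips complexes, which are studied for the Kullback-Leibler divergence in [7]. For a channel, the question asks how much capacity survives when the input alphabet is cut down to $k$ letters.

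In this paper we prove the corresponding theorem for capacity. Let $C$ be the capacity of $n$ nonnegative integrable functions, or of $n$ positive semidefinite matrices of finite size, and let $C_k$ be the largest capacity of $k$ of them. Then

$$C\le\frac{\log n}{\log k}\,C_k,\qquad 2\le k\le n. \tag{1.1}$$

If $C>0$ and $k<n$, equality holds exactly for erasure channels. The case $k=2$ is the sharp comparison between the radius and the diameter in the metric of [5]. For distributions on $d\ge k$ letters, $n$ may be replaced by $d$, and the constant is again sharp.

The closest earlier result that we know is due to Bristiel and Caputo [4, Theorem 1.1]. It compares the entropy of a scalar function under the uniform law on $n$ points with its average entropy on $k$-point subsets, with the same constant $\log n/\log k$. It is related to the logarithmic Sobolev inequality for the complete graph [6]. It does not give (1.1), because the uniform input may achieve only a fraction of order $1/n$ of the capacity. Our method also extends their inequality to matrices.

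For quantum states with pairwise trace distances at most $T$, a bound of Audenaert [1] gives $C\le T\log n$. Inequality (1.1) replaces $T$ by the smaller number $C_2/\log2$, which can be of order $T^2$.

There are two difficulties: the optimal input distribution is unknown, and the matrices need not commute. We reduce the problem to the $n$ lines which join the center to the given points. On each line the divergences have a commutative model, as in Frenkel's formula [8, 11]. A matrix form of Popoviciu's inequality [14, 16] then links the $n$ models. We apply it with weights lying between the optimal and the uniform ones.

Section 2 fixes the notation and reduces the problem to the deletion of one point. Section 3 contains the inequalities between numbers. In section 4 we pass to functions and matrices and prove (1.1). We also show there that $k-1$ can take the place of $\log k$ for every separable Bregman divergence, and that this is sharp for the Itakura-Saito distance. The appendix contains some one-variable estimates, including a short table of numerical values.

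## 2. Preliminaries and problem formulation

Logarithms are natural, $t_+=\max(t,0)$, and $L(p)=\log(1/p)$. For $p\in(0,1)$ we write $q=1-p$, and likewise $q_i=1-p_i$. We treat capacity in two settings.

**(F)** The points are nonnegative integrable functions on a measure space, and $\operatorname{Tr}$ denotes the integral.

**(M)** The points are positive semidefinite matrices of a fixed finite size, and $\operatorname{Tr}$ denotes the trace.

The points need not be normalized.

**Definition 2.1 (Bregman radius).** Let $B_F(x,z)=F(x)-F(z)-F'(z)(x-z)$ be a Bregman divergence. Given points $x_1,\dots,x_n$ and a probability vector $p$, put

$$z_p=\sum_i p_ix_i,\qquad J(p)=\sum_ip_iB_F(x_i,z_p),\qquad M=\max_pJ(p).$$

For any family, $M_k$ is the supremum of $M$ over its subfamilies with at most $k$ members. For an infinite family, $M=\sup_kM_k$.

The name comes from the formula $M=\min_z\max_iB_F(x_i,z)$; see [5, Theorem 2.9] and [15]. Our proofs use only the definition and the elementary identity

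$$\sum_ip_iB_F(x_i,z)=J(p)+B_F(z_p,z). \tag{2.1}$$

**2.1. Examples.** The function $F(x)=\operatorname{Tr}x\log x$ gives

$$D(x,z)=\operatorname{Tr}(x\log x-x\log z-x+z).$$

For this divergence, in setting (F) or (M), we write $C$ and $C_k$ instead of $M$ and $M_k$.

We call $x_1,\dots,x_n$ an *erasure family* if $x_i=w_0+w_i$, where $w_0,\dots,w_n\ge0$, $w_iw_j=0$ for $i\ne j$, and $\operatorname{Tr}w_1=\dots=\operatorname{Tr}w_n=\varepsilon>0$. The output then either identifies the input or says nothing about it. In this case $J(p)=\varepsilon\sum p_iL(p_i)$, so

$$C_k=\varepsilon\log k,\qquad k\le n. \tag{2.2}$$

We call $B_F$ *separable* if $F(x)=\sum_jf_j(x^{(j)})$ on a product of finitely many open intervals, with each $f_j$ convex and continuously differentiable. The choice $f_j=-\log$ gives the Itakura-Saito (IS) distance.

**2.2. Deleting one point.** Suppose all $p_i$ are positive. Let $p^{(i)}$ be $p$ conditioned on the complement of $i$, and write

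$$z=z_p,\qquad y_i=z_{p^{(i)}}=\frac{z-p_ix_i}{q_i}.$$

**Lemma 2.2.** *If $p$ maximizes $J$ and all $p_i>0$, then for every $i$*

$$B_F(x_i,z)=M,\qquad M_{n-1}\ge M-B_F(y_i,z).$$

*Proof.* By (2.1), $J(p')=\sum p_i'B_F(x_i,z)-B_F(z_{p'},z)$. The last term is $o(|p'-p|)$. (In setting (F), use $D(z',z)\le\operatorname{Tr}(z'-z)^2/z$ and $x_i\le z/p_i$.) Since $p$ is an interior maximizer, the numbers $B_F(x_i,z)$ are equal, and so they equal $M$. Now take $p'=p^{(i)}$. ∎

For $n\ge3$ define

$$\kappa=\kappa_n=1-\frac{\log(n-1)}{\log n}.$$

Our task is to show that $C_{n-1}\ge(1-\kappa)C$. By the lemma, it would suffice to find an index with $D(y_i,z)\le\kappa C$.

## 3. The inequalities in case of numbers

For $t\ge-1$ let

$$\psi(t)=(1+t)\log(1+t)-t=t^2\int_0^1\frac{1-s}{1+st}\,ds.$$

Thus $\psi(t)/t^2$ decreases, and $\psi(-1)=1$. Put $\psi_p(u)=\psi(u/p-1)$ and

$$a(p)=\psi(p/q)=\frac{L(q)-p}{q},\qquad b(p)=\psi(q/p)=\frac{L(p)-q}{p},\qquad v=1-ab.$$

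Lemma A.1 below shows that $0.85<v<1$.

Let $K=1/(2-2\log2)=1.629\ldots$. Define $\phi(y)=0$ for $y\le0$, and

$$\phi(y)=K\big(\psi(-y)-\psi(y)\big),\qquad 0\le y\le1.$$

Then $\phi(1)=1$ and $\phi''(y)=2Ky/(1-y^2)$ on $[0,1)$. So $\phi$ is nonnegative, nondecreasing and convex. Finally, for $P,Q>0$ and $0\le u\le1$, let

$$\Phi_{P,Q}(u)=P\,\phi\Big(1-\frac uP\Big)-Q\,\phi\Big(1-\frac{1-u}Q\Big).$$

**Lemma 3.1.** *Let $0<p<1$ and $0\le u\le1$.*

*(1) We have $b(p)\psi_q(1-u)\le\psi_p(u)$.*

*(2) If $0<P\le p$ and $Q>0$, then $\Phi_{P,Q}(u)\le P\psi_p(u)$.*

*Proof.* (1) Write $1-u=q(1-y)$ and $\sigma=q/p$. Since $y\le1$,

$$\psi_p(u)=\psi(\sigma y)\ge y^2\psi(\sigma),\qquad \psi_q(1-u)=\psi(-y)\le y^2.$$

(2) For $0\le y\le1$ we have $\psi(y)\ge\psi(1)y^2\ge\psi(1)\psi(-y)$. As $K=1/(1-\psi(1))$, this gives $\phi(y)\le\psi(-y)$. Hence $\Phi_{P,Q}(u)\le P\phi(1-u/p)\le P\psi_p(u)$. ∎

The next bound is exact at $u=0,p,1$. These are the values that the posterior probability of an input can take in an erasure channel.

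**Lemma 3.2.** *Let $0<P\le p\le5/12$ and $q-1/16\le Q\le q$. Put*

$$\beta=\frac{P+Qa(p)}{v(p)},\qquad \gamma=\frac{Q+Pb(p)}{v(p)},$$

*and suppose $\gamma\ge Kq$. Then for $0\le u\le1$*

$$\Phi_{P,Q}(u)\le\beta\psi_p(u)-\gamma\psi_q(1-u), \tag{3.1}$$

*with equality only at $u=0,p,1$.*

*Proof.* Note that $\beta=P+\gamma a$ and $\gamma=Q+\beta b$. Let $\sigma=q/p$ and $\delta=q-Q$.

*The case $u\ge p$.* The first term of $\Phi_{P,Q}$ vanishes. Write $1-u=q(1-y)$. The function $Q\mapsto Q\phi(1-(1-u)/Q)$ is convex, and its derivative at $Q=q$ is

$$\phi(y)+(1-y)\phi'(y)=2K\big(y-\log(1+y)\big).$$

Bounding this function below by its tangent, we see that the right side of (3.1) minus the left side is at least

$$G(y)=\beta\psi(\sigma y)-\gamma\psi(-y)+q\phi(y)-2K\delta\big(y-\log(1+y)\big).$$

We have $G(0)=G'(0)=0$, $G(1)=\beta b-\gamma+Q=0$, and

$$(1+\sigma y)G''(y)=\beta\sigma^2-(\gamma-Kq)\frac{1+\sigma y}{1-y}-K\left[q\frac{1+\sigma y}{1+y}+2\delta\frac{1+\sigma y}{(1+y)^2}\right].$$

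The derivative of the bracket is

$$\frac{q(\sigma-1)(1+y)+2\delta\big(\sigma(1-y)-2\big)}{(1+y)^3}\ge\frac{q(\sigma-1)-2\delta}{(1+y)^2}>0,$$

because $q(\sigma-1)\ge7/30$ and $2\delta\le1/8$. So $(1+\sigma y)G''$ is strictly decreasing. It must change sign, since $G(0)=G'(0)=G(1)=0$. Thus $G$ is first strictly convex and then concave, and $G>0$ on $(0,1)$. We also obtain $G''(0)>0$, which implies

$$\beta\sigma^2>\gamma. \tag{3.2}$$

*The case $u\le p$.* Now the second term of $\Phi_{P,Q}$ vanishes. Let $H(u)$ be the right side of (3.1) minus the left side. Then $H(0)=H(p)=H'(p)=0$, and

$$uH''(u)=\frac\beta p-\frac{\gamma u}{q(1-u)}-\frac{2K(P-u)}{2P-u}\,\mathbf 1_{\{u<P\}}. \tag{3.3}$$

By (3.2), this is positive on $[P,p]$. At $u=0$ the right side equals $\beta/p-K$, which is negative because

$$\frac\beta p\le\frac{p+qa}{pv}=\frac{L(q)}{pv}\le\frac{(12/5)\log(12/7)}{0.85}<1.53.$$

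On $[0,P]$, the right side of (3.3) times $(1-u)(2P-u)$ is a polynomial of degree at most two. It therefore changes sign exactly once. So $H$ is first concave and then strictly convex, and $H>0$ on $(0,p)$. ∎

We now choose the weights. Fix $n\ge3$, and define

$$c=c(p)=\frac{5p}6+\frac1{6n},\qquad \Theta(p)=\frac{c+(1-c)a-\kappa(1-c+cb)}{v}. \tag{3.4}$$

The proof of the following lemma is a calculation, which we postpone to the appendix.

**Lemma 3.3.** *There are $\lambda>0$ and $p^*\in(1/n,5/12]$, with $p^*=5/12$ when $n=3$, such that the following hold.*

*(1) $\kappa b(p)>1$ for $0<p\le5/(7n)$.*

*(2) $\frac{15}{16}(1-c+cb)/v\ge Kq$ for $0<p\le5/12$.*

*(3) $\Theta(p)\le\lambda(p-1/n)$ for $5/(7n)\le p\le p^*$, with equality only at $p=1/n$.*

*(4) If $n\ge4$, then $c(p)<\lambda(p-1/n)$ for $p>p^*$.*

## 4. Functions and matrices: capacity, min-max IS distance

**4.1. Popoviciu's inequality for matrices.** For numbers, the next lemma is the basic case of the weighted Popoviciu inequality [14, 16].

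**Lemma 4.1.** *Let $V_1,\dots,V_n$ be Hermitian matrices with sum zero, let $(c_i)$ be a probability vector, and let $s\ge0$. Then*

$$\sum_i\operatorname{Tr}\big(V_i-(1-c_i)s\big)_+\le\sum_i\operatorname{Tr}(-V_i-c_is)_+.$$

*Proof.* Put $W_i=V_i+c_is$, so that $\sum W_i=s$. Let $E_i$ be the spectral subspace of $W_i$ for $(s,\infty)$, and let $E=E_1+\dots+E_n$. Denote the orthogonal projections onto them by $\Pi_i$ and $\Pi$. Since $\Pi-\Pi_i$ is a projection,

$$\operatorname{Tr}\Pi W_i=\operatorname{Tr}\Pi_iW_i+\operatorname{Tr}(\Pi-\Pi_i)W_i\ge\operatorname{Tr}(W_i-s)_++s\dim E_i-\operatorname{Tr}(-W_i)_+.$$

Sum over $i$. The left sides add up to $s\dim E\le s\sum\dim E_i$. ∎

**Lemma 4.2.** *In setting (F) or (M), let all $p_i>0$. There are finite positive measures $\nu_1,\dots,\nu_n$ on $[0,1]$ such that*

$$\operatorname{Tr}(p_ix_i-tz)_+=\int(u-t)_+\,d\nu_i(u)\quad\text{for all real }t, \tag{4.1}$$

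$$D(x_i,z)=\int\psi_{p_i}(u)\,d\nu_i,\qquad D(y_i,z)=\int\psi_{q_i}(1-u)\,d\nu_i. \tag{4.2}$$

*Moreover, for every probability vector $(c_i)$ with entries in $(0,1)$ and every $0<T\le1$,*

$$\sum_i\int\Phi_{Tc_i,\,T(1-c_i)}\,d\nu_i\ge0. \tag{4.3}$$

Formula (4.2) is a form of Frenkel's formula [8]. We derive it along with (4.3), by integrating over shifts of $z$, as Virosztek does for the Jensen-Shannon divergence [17].

*Proof.* It suffices to treat (M). In (F), we take for $\nu_i$ the image of the measure with density $z$ under the function $p_ix_i/z$, and integrate the statements for $1\times1$ matrices.

Restrict all matrices to the range of $z$, so that $z>0$. The left side of (4.1) is convex in $t$. It vanishes for $t\ge1$, and equals $\operatorname{Tr}(p_ix_i-tz)$ for $t\le0$. Its second distributional derivative is therefore a measure $\nu_i$ satisfying (4.1), with mass $\operatorname{Tr}z$ and first moment $\operatorname{Tr}p_ix_i$.

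For real $\xi,\zeta$, let $H=\xi p_ix_i+\zeta z$ and $h(u)=\xi u+\zeta$. Scaling (4.1), and using $H_+=H+(-H)_+$ when $\xi<0$, we get $\operatorname{Tr}H_+=\int h_+\,d\nu_i$.

For $t>0$ put $H^{[t]}=(z+t)^{-1/2}H(z+t)^{-1/2}$. By Sylvester's law of inertia, the number of eigenvalues of $\pm H^{[t]}$ above $s>0$ is the number of eigenvalues of $\pm H/s-z$ above $t$. Its integral over $t>0$ is

$$\operatorname{Tr}(\pm H/s-z)_+=\int(\pm h/s-1)_+\,d\nu_i=\int\!\!\int_0^\infty\mathbf 1_{\{\pm h/(1+t)>s\}}\,dt\,d\nu_i.$$

Let $\varphi\ge0$ be convex with $\varphi(0)=0$, on an open interval containing $0$ and all the values that occur. Multiply by $|\varphi'(\pm s)|$, integrate in $s$, and add the two signs. Tonelli's theorem gives

$$\int_0^\infty\operatorname{Tr}\varphi(H^{[t]})\,dt=\int\!\!\int_0^\infty\varphi\Big(\frac{h(u)}{1+t}\Big)\,dt\,d\nu_i(u). \tag{4.4}$$

Suppose $z+H\ge0$, and take $\varphi(s)=s-\log(1+s)$. The left side of (4.4) becomes

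$$\int_0^\infty\Big[\operatorname{Tr}H(z+t)^{-1}-\operatorname{Tr}\log(z+H+t)+\operatorname{Tr}\log(z+t)\Big]dt=D(z+H,z),$$

as one sees by integrating each term over $[0,R]$ and letting $R\to\infty$. The same formula for numbers shows that the right side is $\int\psi(h)\,d\nu_i$. The choices $H=x_i-z$ and $H=y_i-z$ prove (4.2).

Next apply Lemma 4.1 to $V_i=(p_ix_i-c_iz)^{[t]}$ with $s>0$. Integrating in $t$ and using (4.4), we obtain

$$\sum_i(1-c_i)\int\Lambda_s\Big(1-\frac{1-u}{1-c_i}\Big)d\nu_i\le\sum_ic_i\int\Lambda_s\Big(1-\frac u{c_i}\Big)d\nu_i, \tag{4.5}$$

where

$$\Lambda_s(y)=\int_0^\infty\Big(\frac y{1+t}-s\Big)_+dt=\Big(y\log\frac ys-y+s\Big)\mathbf 1_{\{y>s\}}.$$

Let $\tilde\phi(y)=T\phi(1-(1-y)/T)$, which vanishes for $y\le0$. The function $g(y)=y\tilde\phi''(y)$ is continuous and nondecreasing on $[0,1)$, with $g(0)=0$. Since $\Lambda_s''(y)=\mathbf 1_{\{y>s\}}/y$, we have $\tilde\phi(y)=\int_0^1\Lambda_s(y)\,dg(s)$ for $y<1$. This also holds at $y=1$, by monotone convergence. Integrating (4.5) against $dg(s)$ gives (4.3). ∎

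**4.2. Range of the maximizer.** We first locate the optimal weights of a family for which (1.1) could fail or be an equality.

**Lemma 4.3.** *In setting (F) or (M), suppose $n\ge3$, $C>0$ and $C_{n-1}\le(1-\kappa)C$. Let $p$ be a maximizer. Then for every $i$*

$$p_i>\frac5{7n},\qquad D(x_i,z)=C,\qquad D(y_i,z)\ge\kappa C.$$

*If $n=3$, then also $p_i<5/12$.*

*Proof.* Since $C_{n-1}<C$, all $p_i$ are positive, and Lemma 2.2 gives the statements about $D$. Integrating Lemma 3.1(1) against $\nu_i$ gives $b(p_i)\kappa C\le C$. So $p_i>5/(7n)$ by Lemma 3.3(1).

Now let $n=3$. By (2.1),

$$C=\big[p_iD(x_i,p_ix_i+q_iy_i)+q_iD(y_i,p_ix_i+q_iy_i)\big]+q_iJ(p^{(i)}).$$

The bracket is convex in $y_i$, by the joint convexity of $D$ (see [13] for matrices). It is at most $C_2$ when $y_i$ is replaced by either of the other two points. Hence $C\le(1+q_i)C_2$. Our assumption now gives $1+q_i\ge\log3/\log2>19/12$, the last step because $3^{12}>2^{19}$. ∎

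**4.3. Jung's theorem for capacity.**

**Theorem 4.4.** *For any family of nonnegative integrable functions, or of positive semidefinite matrices of a fixed finite size,*

$$\frac{C_2}{\log2}\ge\frac{C_3}{\log3}\ge\frac{C_4}{\log4}\ge\cdots.$$

*In particular, (1.1) holds for a family of $n$ points. If $C>0$ and $2\le k<n$, equality holds in (1.1) if and only if the family is an erasure family.*

*Proof.* We claim that a family satisfying the hypotheses of Lemma 4.3 is an erasure family. By (2.2), the claim implies $C_{n-1}/\log(n-1)\ge C/\log n$ for every family of $n\ge3$ points. Applying this to all subfamilies, with repetitions allowed, gives the monotonicity. Equality in (1.1) for some $k<n$ then forces equality for $k=n-1$. So the claim and (2.2) also give the last assertion.

*Step 1: the weights are uniform.* Let $p$ be a maximizer, and put

$$T=\frac{15}{16},\qquad c_i=c(p_i),\qquad P_i=Tc_i,\qquad Q_i=T(1-c_i).$$

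Then $\sum c_i=1$. Since $p_i>5/(7n)$, we have $P_i=\frac{25}{32}p_i+\frac5{32n}<p_i$. Hence $Q_i=\sum_{j\ne i}P_j\le q_i$ and $Q_i=T-P_i\ge q_i-1/16$.

If $p_i\le p^*$, Lemma 3.3(2) allows us to use Lemma 3.2. Integrating (3.1), and using (4.2) and Lemma 4.3, we get

$$\int\Phi_{P_i,Q_i}\,d\nu_i\le\beta_iC-\gamma_i\kappa C=TC\,\Theta(p_i)\le TC\lambda\Big(p_i-\frac1n\Big).$$

If $p_i>p^*$, then $n\ge4$ by Lemma 4.3. Lemmas 3.1(2) and 3.3(4) give

$$\int\Phi_{P_i,Q_i}\,d\nu_i\le TC\,c(p_i)<TC\lambda\Big(p_i-\frac1n\Big).$$

The right-hand members sum to zero, while the left-hand members have a nonnegative sum by (4.3). So equality holds throughout. Therefore $p_i=1/n$ for every $i$, and each $\nu_i$ is concentrated on $\{0,1/n,1\}$.

*Step 2: the structure of the family.* Work on the support of $z$. Put $U_i=z^{-1/2}p_ix_iz^{-1/2}$, so that $U_i\ge0$ and $\sum U_i=1$. We show that $U_i$ commutes with $z$ and has spectrum in $\{0,1/n,1\}$. In (F) this is immediate from Step 1.

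In (M), let $[t_1,t_2]$ be $[0,1/n]$ or $[1/n,1]$. By (4.1), $\operatorname{Tr}(p_ix_i-tz)_+$ is affine on this interval. Let $\Pi$ be the positive spectral projection of $p_ix_i-t_0z$ at an interior point $t_0$. The inequality

$$\operatorname{Tr}\Pi(p_ix_i-tz)\le\operatorname{Tr}(p_ix_i-tz)_+$$

is an equality at $t_0$, and hence on all of $[t_1,t_2]$. For these $t$, the matrix $p_ix_i-tz$ therefore commutes with $\Pi$, is nonnegative on its range, and is nonpositive on its kernel. It follows that $\Pi$ commutes with $z$ and $U_i$, that $U_i\ge t_2$ on its range, and that $U_i\le t_1$ on its kernel. So $U_i$ has no spectrum in $(t_1,t_2)$, and its spectral projection for $[t_2,1]$ commutes with $z$. The two intervals together prove the assertion.

In either setting, let $\Pi_i$ be the projection (or indicator) on which $U_i=1$. There all the other $U_j$ vanish, so the $\Pi_i$ are mutually orthogonal. On $\Pi_0=1-\sum\Pi_i$, every $U_i$ is at most $1/n$, and hence equal to $1/n$. Thus $x_i=w_0+w_i$, with $w_0=z\Pi_0$ and $w_i=nz\Pi_i$. Finally,

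$$C=D(x_i,z)=(\log n-1)\operatorname{Tr}w_i+\frac1n\sum_{j=1}^n\operatorname{Tr}w_j.$$

As $\log n\ne1$, the traces of $w_1,\dots,w_n$ are equal. They are positive because $C>0$. ∎

**Corollary 4.5.** *For any family of probability distributions on $d$ letters and $2\le k\le d$,*

$$C\le\frac{\log d}{\log k}\,C_k,$$

*and the constant is best possible. For any family of $d\times d$ density matrices and $2\le k\le d^2$, we have $C\le(2\log d/\log k)\,C_k$.*

*Proof.* It suffices to consider finite families. The family lies in an affine space of dimension $N-1$, where $N=d$ or $N=d^2$. For fixed $z$, the function $J$ is linear on the polytope $\{p:z_p=z\}$, whose vertices have at most $N$ nonzero entries. Hence $C=C_N$, and Theorem 4.4 applies. The $d$ point masses give equality in the first bound. ∎

**Remark 4.6.** Let $0<\varepsilon<1$. Every finite set of distributions on $d\ge2$ letters has a subset of at most $\lceil d^{1-\varepsilon}\rceil$ points whose Kullback-Leibler radius is at least $1-\varepsilon$ times that of the whole set. For the $d$ point masses, no smaller subset will do. In Euclidean space the corresponding size does not depend on the dimension [2].

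The next corollary is due to Bristiel and Caputo [4] in setting (F).

**Corollary 4.7.** *Given $n$ points in setting (F) or (M), let $\bar J_k$ be the average of $J$ over the uniform distributions on their $k$-point subsets. Then $\bar J_k/\log k$ is nonincreasing for $2\le k\le n$.*

*Proof.* Let $n\ge3$, and take $p_i=c_i=1/n$ and $T=15/16$. Lemma 3.2 applies as above, now with $\beta=\kappa\gamma$. So (4.2) and (4.3) give $\sum D(y_i,z)\le\kappa\sum D(x_i,z)$. By (2.1),

$$\bar J_{n-1}=\bar J_n-\frac1n\sum_iD(y_i,z)\ge(1-\kappa)\bar J_n.$$

Apply this to each $(k+1)$-point subset and average. ∎

**4.4. Separable divergences and min-max IS distance.** Popoviciu's inequality by itself gives a bound which is common to all separable divergences.

**Theorem 4.8.** *Let $B_F$ be separable, or let $F=-\log\det$ on positive definite matrices. Then $M_k/(k-1)$ is nonincreasing for $k\ge2$. For the IS distance in dimension $n$, the resulting bound $M\le\frac{n-1}{k-1}M_k$ for $n$ points is best possible for every $2\le k\le n$.*

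*Proof.* Let $\Delta_i$ be Hermitian with $\sum p_i\Delta_i=0$. A convex function $\varphi\ge0$ with $\varphi(0)=0$ is a mixture of the functions $t\mapsto(\pm t-s)_+$, $s\ge0$. So Lemma 4.1, with $V_i=\pm p_i\Delta_i$ and $c_i=p_i$, gives

$$\sum_iq_i\operatorname{Tr}\varphi(-p_i\Delta_i/q_i)\le\sum_ip_i\operatorname{Tr}\varphi(\Delta_i).$$

In the separable case, use this in each coordinate with $\Delta_i=x_i^{(j)}-z^{(j)}$ and $\varphi(t)=B_{f_j}(z^{(j)}+t,z^{(j)})$. For $-\log\det$, take $\Delta_i=z^{-1/2}x_iz^{-1/2}-1$ and $\varphi(t)=t-\log(1+t)$. In both cases

$$\sum_iq_iB_F(y_i,z)\le J(p).$$

Let $p$ be a maximizer. If some $p_i=0$, then $M_{n-1}=M$. Otherwise, since $\sum q_i=n-1$, some $B_F(y_i,z)$ is at most $M/(n-1)$. Lemma 2.2 then gives $M_{n-1}\ge\frac{n-2}{n-1}M$. Applying this to subfamilies proves the monotonicity.

For sharpness, take $x_i=e_i+\varepsilon(1,\dots,1)$. By symmetry and concavity, uniform weights are optimal for each subfamily. This gives $M_k=(k-1)\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. ∎

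The sharp profiles for the three divergences singled out in [5] are therefore $1-1/k$ (Euclidean), $\log k$ (Kullback-Leibler) and $k-1$ (Itakura-Saito).

## Appendix A. Proof of Lemma 3.3

We use the formulas

$$a(p)=\sum_{j\ge2}\Big(\frac12+\dots+\frac1j\Big)p^j,\qquad a''(p)=\frac{1+2L(q)}{q^3},\qquad b''(p)=\frac{1+2L(p)}{p^3}.$$

In particular $a(p)/p^2$ increases, and $a(p)\ge\frac{p^2}2(1+\frac53p)$.

**Lemma A.1.** *The function $v$ is convex and symmetric about $1/2$, with $v(0+)=1$ and $v\ge v(1/2)>0.85$. Moreover,*

$$v''(p)\le\frac1{2p(1+3p)}+\frac1{2q(1+3q)}.$$

*Proof.* We have $pqv=pL(p)+qL(q)-L(p)L(q)$. This vanishes at $0$, and its derivative is

$$\frac{qL(q)}p-\frac{pL(p)}q=\sum_{k\ge1}\frac{q^k-p^k}{k(k+1)}.$$

Integrate, and use $1-p^{k+1}-q^{k+1}=pq\sum_{0\le j<k}(p^j+q^j)$. This gives

$$v(p)=\sum_{j\ge0}v_j(p^j+q^j),\qquad v_j=\sum_{k>j}\frac1{k(k+1)^2}.$$

So $v$ is convex and symmetric. Directly from the definition, $v(0+)=1$ and $v(1/2)=1-(2\log2-1)^2>0.85$.

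For $k\ge2$ we have $\frac1{k(k+1)^2}\le\frac1{2(k-1)(k+1)}-\frac1{2k(k+2)}$. Hence $v_j\le\frac1{2j(j+2)}$ for $j\ge1$, and

$$v''(p)\le\sum_{m\ge1}\frac m{2(m+3)}(p^{m-1}+q^{m-1}).$$

Apply Jensen's inequality to the concave function $m/(m+3)$ and the geometric laws with means $1/p$ and $1/q$. ∎

**Proof of (1).** The function $b$ decreases, and $b(5/(7n))>1.4\,n\log n-0.93\,n+1$. Also $1/\kappa\le(n-\frac12)\log n$. The difference of these bounds is

$$(0.4\,n+0.5)\log n-0.93\,n+1.$$

It exceeds $0.07$ at $n=3$, and its derivative $0.4\log n+0.5/n-0.53$ is positive for $n\ge3$.

**Proof of (2).** Write $p_0=1/n$. Since $p(b-1)=L(p)-1$ and $p_0<1/e$,

$$1-c+cb=L(p)-\frac16\Big(1-\frac{p_0}p\Big)\big(L(p)-1\big)\ge\min\Big\{L(p),\frac{5L(p)+1}6\Big\}.$$

Convexity and $v(5/12)<0.853$ give $v(p)\le1-0.35p$ on $(0,5/12]$. It therefore suffices to show that

$$\frac{15}{16}\min\Big\{L(p),\frac{5L(p)+1}6\Big\}-K(1-p)(1-0.35p)$$

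is positive there. This function decreases, because $Kp(1.35-0.7p)<0.72<25/32$. At $p=5/12$ it exceeds $0.820-0.812>0$.

**Choice of $\lambda$ and $p^*$, and proof of (4).** Define

$$\lambda=\lambda_n=\frac n{(n-1)v(p_0)}+\frac1{\log n}\left(\frac{n\log\frac n{n-1}}{v(p_0)}-\frac16\right). \tag{A.1}$$

The sequence $v(1/n)$ increases to $1$, and $n\log\frac n{n-1}$ decreases to $1$. So $\lambda_n$ decreases and exceeds $1$. Its first values are

$$\lambda_3=2.8806\ldots,\qquad\lambda_4=2.3603\ldots,\qquad\lambda_5=2.0973\ldots.$$

For $n=3$ put $p^*=5/12$. For $n\ge4$ put

$$p^*=\frac{\tau_n}n,\qquad\tau_n=1+\frac1{\lambda_n-5/6}.$$

This is the solution of $c(p)=\lambda(p-p_0)$, so (4) holds. In all cases $p^*\ge\frac54p_0$.

We claim that

$$a(p^*)<\kappa. \tag{A.2}$$

For $n=3$ this reads $0.2097\ldots<0.3690\ldots$. For $n\ge4$ we divide the integers into blocks $m\le n\le m'$.

For fixed $\tau$, the sequence $n^2a(\tau/n)$ decreases. On the other hand,

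$$n^2\kappa_n=\frac{n^2}{(n-1)\log n}\cdot(n-1)\log\frac n{n-1}$$

increases for $n\ge5$, since both factors do. As $\tau_n$ increases, it suffices to check $a(\tau/m)<\kappa_m$ for one upper bound $\tau$ of $\tau_{m'}$. The table does this, with each entry rounded in the direction shown.

| $m$ to $m'$ | $\lambda_{m'}\ge$ | $\tau$ | $a(\tau/m)<$ | $\kappa_m>$ |
|---|---|---|---|---|
| 4 | 2.3603 | 1.655 | 0.2052 | 0.2075 |
| 5 | 2.097 | 1.80 | 0.1349 | 0.1386 |
| 6 | 1.936 | 1.92 | 0.0966 | 0.1017 |
| 7 | 1.827 | 2.03 | 0.0740 | 0.0792 |
| 8 to 9 | 1.687 | 2.18 | 0.0628 | 0.0642 |
| 10 to 12 | 1.567 | 2.37 | 0.0440 | 0.0457 |
| 13 to 18 | 1.446 | 2.64 | 0.0301 | 0.0312 |
| 19 to 36 | 1.316 | 3.08 | 0.0177 | 0.0183 |
| 37 to 150 | 1.190 | 3.81 | 0.0064 | 0.0075 |
| 151 to $\infty$ | 1 | 7 | 0.0012 | 0.0013 |

This proves (A.2). For $n\ge4$ it also gives $p^*<5/12$, because $\kappa_n\le\kappa_4<0.208<a(5/12)$.

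**Proof of (3).** Put

$$N(p)=L(q)-\kappa L(p),\qquad Z=1+\kappa-a-\kappa b.$$

Then $v\Theta=N-(p-p_0)Z/6$ and $N(p_0)=0$. Substituting $\kappa=L(1-p_0)/L(p_0)$ gives $Z(p_0)=v(p_0)/\log n$. With $p_t=p_0+t(p-p_0)$, we can write

$$\Theta(p)-\lambda(p-p_0)=\frac{(p-p_0)R(p)}{v(p)},\qquad R(p)=\int_0^1N'(p_t)\,dt-\frac{Z(p)}6-\lambda v(p). \tag{A.3}$$

Definition (A.1) says exactly that $R(p_0)=0$. We show that $R(p^*)<0$, and that $R$ is strictly convex on $I=[\frac57p_0,p^*]$. It follows that on $I$ the function $R$ is positive to the left of $p_0$ and negative to its right, which proves (3).

*The value at $p^*$.* From (3.4),

$$\Theta=c-\frac{1-c+cb}v(\kappa-a).$$

For $n\ge4$, (A.2) therefore gives $\Theta(p^*)<c(p^*)=\lambda(p^*-p_0)$. For $n=3$, direct evaluation gives $\Theta(5/12)<0.239<0.240<\lambda_3/12$. So $R(p^*)<0$.

*Convexity.* Let $p\in I$. By (A.2), $\kappa\ge a(p)$. We also have $\kappa/p_t^3\ge a(p)/p^3$ for $0\le t\le1$. This is clear if $p\ge p_0$. If $p<p_0$, then

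$$\frac\kappa{p_t^3}\ge\frac{a(p^*)}{p_0^3}\ge\frac{25}{16}\,\frac{a(p)}{p^2p_0}\ge\frac{25}{16}\cdot\frac57\,\frac{a(p)}{p^3}\ge\frac{a(p)}{p^3}.$$

Now

$$R''(p)=\int_0^1t^2N'''(p_t)\,dt+\frac{a''+\kappa b''}6-\lambda v'',\qquad N'''(p_t)\ge2+\frac{2\kappa}{p_t^3}.$$

Using Lemma A.1, we obtain

$$R''(p)\ge\left[\frac23+\frac1{6q^3}-\frac\lambda{2q(1+3q)}\right]+\left[\frac{a(p)\big(5+2L(p)\big)}{6p^3}-\frac\lambda{2p(1+3p)}\right]. \tag{A.4}$$

The first bracket is positive. Indeed $\frac23+\frac1{6q^3}\ge\frac1{2q^2}$ by the arithmetic-geometric mean inequality, while $2q(1+3q)\ge8q^2$ and $\lambda<3$.

The second bracket is nonnegative provided that

$$\Gamma(p):=\Big(1+\frac53p\Big)(1+3p)\big(5+2L(p)\big)\ge6\lambda.$$

We have $L(p)\ge2-ep$. The concave quadratic $(\frac{14}3+5p)(9-2ep)$ is at least $42$ at both ends of $[0,5/12]$. Hence

$$\Gamma(p)=5+2L(p)+p\Big(\frac{14}3+5p\Big)\big(5+2L(p)\big)\ge5+2L(p)+42p.$$

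The last function has its minimum $7+2\log21>13$ at $p=1/21$, and increases afterwards. There are three cases.

- If $n\ge5$, then $6\lambda_n\le6\lambda_5<13$.
- If $n=4$, then $p\ge5/28$, so $\Gamma(p)>15.9>6\lambda_4$.
- If $n=3$, then $p\ge5/21$, so $\Gamma(p)>17.8>6\lambda_3$.

Thus $R''>0$ on $I$, and the proof is complete. ∎
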